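# Termination and Tight Iteration Bounds for a Hessian-Scaled Kernel Function Interior-Point Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Bai and Ma proposed a large-update interior-point method for semidefinite optimization with the scaled direction $-\psi''(V)^{-1/2}\psi'(V)$, where $\psi$ is a self-concordant kernel function. They observed that their kernel $e^t+e^{1/t}-2e$ violates the barrier inequality $\psi'^2\le\rho\psi''$. We show that the method depends on this violation. Among self-concordant kernels for which $\psi'/\sqrt{\psi''}$ has positive derivative and tends to $+\infty$, the method with its default step terminates on all problems of large order $n$ if and only if the inequality fails near zero. For the exponential kernel, the worst-case number of iterations is $\Theta(\sqrt n\log n\log\frac n\epsilon)$. Explicit kernels independent of $n$ replace the factor $\log n$ by any iterated logarithm. Exact line search is slower: for the exponential kernel its worst case is $n^{2/3}\log\frac n\epsilon$, up to powers of $\log n$. The results hold for a fixed update parameter $\theta$, a fixed damping factor $\beta$ and a threshold proportional to $n$. The upper bounds for the default step assume $\beta^2\le3\theta$.

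**Key words:** *semidefinite optimization, interior-point methods, self-concordant function, kernel function, lower bounds*

**Mathematics Subject Classification:** *90C22, 90C51*

## 1 Introduction

In semidefinite optimization (SDO), a linear function is minimized over the positive semidefinite matrices of order $n$ in an affine space. Linear optimization (LO) is the diagonal case. The theory of interior-point methods (IPMs) of Nesterov and Nemirovskii [7] rests on two inequalities, which in one variable read

$$|\psi'''|\le 2k\,\psi''^{3/2},\qquad \psi'^2\le\rho\,\psi''. \tag{1.1}$$

The first defines self-concordant (SC) functions. An SC barrier satisfies both.

Peng, Roos and Terlaky [9] and Bai, El Ghami and Roos [2] developed primal-dual IPMs that follow the negative gradient of a barrier built from a kernel function $\psi$. By tuning the kernel to $n$, they obtained the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$. For LO, Touil and Fathi-Hafshejani [11] report a kernel that closes the remaining gap to the small-update bound. Outside the kernel framework, the wide-neighborhood methods of [1, 5] also attain the factor $\sqrt n$.

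Zhang, Bai and Ma [12], following [3], use a different direction, $-\psi''(V)^{-1/2}\psi'(V)$, whose norm is the Newton decrement. We call it the *Hessian-scaled direction*. For $\psi(t)=e^t+e^{1/t}-2e$ they state the bound $O(n\log\frac n\epsilon)$. They also examine five SC kernels and find that only the logarithmic one satisfies the second inequality in (1.1) near $t=0$. This suggests a question: *how does the failure of the barrier inequality affect their algorithm?*

We find that this failure is what makes the algorithm converge. For the kernel classes of Definition 2.2, the parameters (3.2) and large $n$, we prove the following.

1. With an admissible kernel and the step size of [12], the algorithm always terminates if and only if $\psi'^2/\psi''$ is unbounded near $0$. In particular, it can stall with the logarithmic kernel (Corollary 4.3).
2. Let $\varrho$ be the inverse of $\psi$ on $(0,1]$, and let $\beta^2\le 3\theta$. The worst-case iteration count is $\Theta(\frac{\sqrt n}{\varrho(n)}\log\frac n\epsilon)$ for kernels of exponential type, and for kernels of power type if $\beta$ is small (Corollary 4.4). The factor $1/\varrho(n)$ is of order $\log n$ for the kernel of [12]. For other explicit kernels it is $\log\log n$, or any further iterate.
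3. For the kernel of [12] and a threshold proportional to $n$, exact line search raises the worst-case exponent of $n$ from $1/2$ to $2/3$ (Theorem 4.5).

We know of no earlier large-update bound for SDO below $\sqrt n\log n\log\frac n\epsilon$ with a kernel independent of $n$.

We cannot build on the analysis in [12]. Its equation (3.6) adds eigenvalues of matrices that need not commute, and its final count treats an iterate-dependent step size as a constant. Its growth estimate (3.4) also fails for the eigenvalues $(\log n,1,\dots,1)$. We bound the total length of the steps instead, without requiring the barrier function to decrease. Eigenvalues above and below $1$ are treated separately, in the spirit of [1].

The closest negative results we know concern other algorithms. They are the lower bound of Todd and Ye [10] for long-step LO methods, and the failure of primal-dual affine scaling for SDO found by Muramatsu and Vanderbei [6].

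Section 2 describes the direction and the kernels. Section 3 proves termination and the upper bounds. Section 4 gives the lower bounds and treats exact line search, and Section 5 concludes.

We write $E$ for the identity matrix, $A\bullet B=\mathbf{Tr}(AB)$ for symmetric $A,B$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. We put $[z]_+=\max\{z,0\}$. The notation $f\asymp h$ means $ch\le f\le Ch$ for positive constants $c,C$, whose values may change from line to line.

## 2 Preliminaries

### 2.1 The search direction for SDO

Let $A_1,\dots,A_m$ be linearly independent symmetric matrices of order $n$. We consider the pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

For strictly feasible $X,S$, let $P\succ0$ be the Nesterov–Todd scaling matrix [8], defined by $PSP=X$. For $\mu>0$ put

$$D=P^{1/2},\qquad V=D^{-1}XD^{-1}/\sqrt\mu=DSD/\sqrt\mu .$$

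The eigenvalues $v_i$ of $V$ are the square roots of those of $XS/\mu$.

A *kernel function* is here a $C^3$ function on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to $+\infty$ at both ends. Define

$$\Psi(V)=\sum_i\psi(v_i),\qquad g=\frac{\psi'}{\sqrt{\psi''}},\qquad \nu=\Big(\sum_ig(v_i)^2\Big)^{1/2}.$$

The direction of [12, (2.12)] is the unique solution of

$$A_i\bullet\Delta X=0,\qquad\sum_i\Delta y_iA_i+\Delta S=0,\qquad \Delta X+P\Delta SP=-\sqrt\mu\,Dg(V)D. \tag{2.1}$$

The matrices $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$ are orthogonal, and their sum is $-g(V)$. For a step size $\alpha$, we call $s=\alpha\nu$ the *length* of the step.

We use the inequality of Bhatia and Kittaneh [4]: for square matrices $F,G$, the $j$-th largest singular value of $F^TG$ is at most the $j$-th largest eigenvalue of $\frac12(FF^T+GG^T)$.

**Lemma 2.1.** *A step of length $s<v_{\min}$ is strictly feasible. The new eigenvalues $v_i^+$ can be indexed so that*

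$$v_i^+\le\bar v_i:=v_i-\frac\alpha2g(v_i),\qquad\sum_i\big(\bar v_i^2-(v_i^+)^2\big)=\frac{s^2}4. \tag{2.2}$$

*Proof.* Orthogonality gives $\|D_X\|,\|D_S\|\le\nu$ and $\|D_X-D_S\|=\nu$. Hence $A=V+\alpha D_X$ and $B=V+\alpha D_S$ are positive definite. The new matrix $XS/\mu$ is similar to $AB$, so the $v_i^+$ are the singular values of $A^{1/2}B^{1/2}$. The $\bar v_i$ are the eigenvalues of $\frac12(A+B)$, so the inequalities follow from [4]. Finally, $\frac14\|A+B\|^2-\mathbf{Tr}(AB)=\frac14\|A-B\|^2=s^2/4$. □

### 2.2 Special kernel functions

Put $\omega=\psi'\psi'''/\psi''^2$. For $t\neq1$,

$$g'=\sqrt{\psi''}\Big(1-\frac\omega2\Big),\qquad\frac{(g^2)'}{\psi'}=2-\omega,\qquad\frac{\psi'''^2}{\psi''^3}=\frac{\omega^2}{g^2}. \tag{2.3}$$

In particular $g^2/\psi\to2$ as $t\to1$, so $g^2\asymp\psi$ on compact subsets of $(0,\infty)$.

**Definition 2.2.** An SC kernel function is *admissible* if $g'>0$ and $g(t)\to\infty$ as $t\to\infty$.

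An admissible kernel is *regular* if $g^2\asymp\psi$ on $(0,\infty)$ and either $\psi''\asymp1$ on $[1,\infty)$ (*quadratic growth*) or $\psi=e^t+e^{1/t}-2e$.

A regular kernel is of *exponential type* if $\psi(t)\ge\psi(2t)^{1+\delta}$ for some $\delta>0$ and all small $t$. It is of *power type* if $\psi(t)\asymp t^{-q}$ near $0$ for some $q>0$.

The condition $g'>0$ says $2\psi''^2>\psi'\psi'''$, which for $t<1$ is one of the conditions imposed in [2]. The five kernels of [12] are

$$\psi_1=\tfrac{t^2-1}2-\log t,\qquad \psi_2=e^t+e^{1/t}-2e,\qquad\psi_3=\tfrac{t^2-1}2+e^{1/t-1}-1,$$

$$\psi_4=\tfrac{t^2-1}2+\tfrac{(e-1)^2}{e(e^t-1)}-\tfrac{e-1}e,\qquad\psi_5=\tfrac{t^2-1}2+\big(\tfrac1t-1\big)e^{1/t-1}.$$

We add the family

$$\chi_j(t)=\frac{t^2-1}2-\int_1^tb_j(\xi)\,d\xi\quad(j\ge1),\qquad b_0=\frac1t,\quad b_{j+1}=b_je^{b_j-1}.$$

Let $\varrho$ be the inverse of $\psi$ on $(0,1]$, and let $\log^{(j)}$ be the $j$-fold logarithm.

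**Lemma 2.3.** *All these kernels are admissible. Moreover:*

*(a) $\psi_2,\psi_3,\psi_5$ are of exponential type, with $1/\varrho(n)\sim\log n$.*

*(b) $\chi_j$ is of exponential type, with $1/\varrho(n)\sim\log^{(j)}n$.*

*(c) $\psi_4$ is of power type, with $1/\varrho(n)\asymp n$.*

*(d) For $\psi_2$ we have $g'\le8+2\sqrt2\,g$ on $[1,\infty)$.*

*Proof.* In each case $\psi'=a-b$, where $a$ is $t$ or $e^t$, and $b$ is positive, decreasing and convex. The function $1/b$ is also convex. Indeed, $F(t)=te^{1-1/t}$ is increasing and convex, and up to a constant factor $1/b$ is $t$, $tF$, $t^2F$, $\cosh t-1$, or an iterate of $F$. Thus $bb''\le2b'^2$.

For $t<1$ we get $\psi'\psi'''=(b-a)(b''-a'')\le bb''<2\psi''^2$. For $t\ge1$ we get $\psi'\psi'''\le aa''\le a'^2<2\psi''^2$. Hence $g'>0$.

As $t\to\infty$, $\omega$ tends to $1$ for $\psi_2$. For the other kernels $\omega\to0$ and $\psi''\to1$. As $t\to0$, $\omega$ tends to $2$ for $\psi_1$, to $3/2$ for $\psi_4$, and to $1$ for $\psi_2,\psi_3,\psi_5$.

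For $\chi_j$, put $h_j=-b_j'/b_j=t^{-1}\prod_{i<j}(1+b_i)$. As $t\to0$,

$$0\le-\frac{h_j'}{h_j}=\frac1t+\sum_{i<j}\frac{h_ib_i}{1+b_i}\le(j+1)h_{j-1}=o(h_j).$$

Therefore $\omega\sim b_jb_j''/b_j'^2=1-h_j'/h_j^2\to1$.

These limits and (2.3) give self-concordance. By l'Hôpital's rule they also give $g(\infty)=\infty$ and, except for $\psi_1$, $g^2\asymp\psi$.

As $t\to0$, we have $\log\psi\sim1/t$ in case (a) and $\psi\asymp1/t$ in case (c). In case (b), $\log\chi_j\sim\log(b_j/h_j)\sim b_{j-1}$. Here $b_{j-1}(t)\ge2b_{j-1}(2t)$ because $h_{j-1}\ge1/t$, and $\log b_{i+1}\sim b_i$ for each $i$. This proves (a)–(c).

For (d), let $t\ge1$. Then $b\le e$, $|b'|\le3e$ and $b''\le\frac{13}3|b'|$. Thus $\psi''\le\psi'+4e$, which gives $\sqrt{\psi''}\le g+2\sqrt e$. Also $-\psi'''\le3\psi''$. Hence

$$g'=\sqrt{\psi''}-\frac{g\psi'''}{2\psi''}\le\frac52g+2\sqrt e\le 8+2\sqrt2\,g.\qquad□$$

## 3 Algorithm and Analysis

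Figure 1 shows the algorithm of [12]. Its *default step size*, from [12, Section 3.2], is

$$\alpha=\beta\min\Big\{\frac1{4+\sqrt2\,\nu},\ \frac{v_{\min}}\nu\Big\}. \tag{3.1}$$

```
Start with mu = 1 and a strictly feasible (X, y, S) with Psi(V) <= tau.
while n*mu >= epsilon                          (outer iteration)
    mu := (1 - theta)*mu
    while Psi(V) > tau                         (inner iteration)
        solve (2.1) and choose alpha
        (X, y, S) := (X, y, S) + alpha*(dX, dy, dS)
```
*Figure 1: The Hessian-scaled algorithm. The matrix $V$ always belongs to the current $X,S,\mu$.*

Throughout, we fix $\psi$, $\theta,\beta\in(0,1)$ and $\kappa>0$, and assume

$$\tau_0\le\tau\le\kappa n,\qquad 0<\epsilon\le1. \tag{3.2}$$

The constant $\tau_0$ is chosen in Lemma 3.1. All constants, and the meaning of "large $n$", depend only on $\psi,\theta,\beta,\kappa$. Iteration counts refer to the total number of inner iterations. The default step is used everywhere except in Section 4.2.

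An update of $\mu$ multiplies $V$ by $\gamma=(1-\theta)^{-1/2}\ge1+\theta/2$. A terminating run has $K\asymp\log\frac n\epsilon$ outer iterations. Define $\bar u>\gamma$ by $\psi(\bar u/\gamma)=2\kappa$, and put $z_i=|g(v_i)|/\nu$. Then $\sum_iz_i^2=1$ and $|\bar v_i-v_i|=sz_i/2$.

### 3.1 Behavior of one step

**Lemma 3.1.** *Let $\psi$ be admissible and $\tau_0$ large enough. Then every inner iteration has the following properties.*

*(a) $\alpha g'\le1$ on $[\frac12,2\bar u]$, and each $\bar v_i$ lies between $v_i$ and $1$.*

*(b) $\beta\min\{\frac12,v_{\min}\}\le s\le\beta\min\{1,v_{\min}\}$.*

*(c) $v_i^+\ge\frac{\sqrt3}2\min\{1,v_{\min}\}$ for all $i$, and*

$$\sum_i(\bar v_i-v_i^+)\le\frac{\beta s}7,\qquad\sum_i\log\frac{\bar v_i}{v_i^+}\le\frac{\beta^2}6. \tag{3.3}$$

*Proof.* Choose $\alpha_*\in(0,\beta/14]$ with $\alpha_*g'\le1$ on $[\frac12,2\bar u]$. Suppose $\alpha>\alpha_*$. Then (3.1) gives $\nu<1/\alpha_*$ and $v_{\min}>\alpha_*|g(v_{\min})|$. These inequalities confine all $v_i$ to a fixed compact subset of $(0,\infty)$, so $\Psi\le C\nu^2\le C/\alpha_*^2$. Take $\tau_0$ above this bound. Then $\alpha\le\alpha_*$ in every inner iteration.

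If $|v_i-1|\le\frac12$, it follows that $|\bar v_i-v_i|\le\frac12|v_i-1|$. Otherwise $|\bar v_i-v_i|\le s/2<\frac12$. This proves (a).

The upper bound in (b) is immediate from (3.1). If the second term attains the minimum there, then $s=\beta v_{\min}$. If the first does, $\alpha\le\beta/14$ forces $\nu>7$, and so $s\ge\beta/2$.

For (c), put $\sigma=\min\{1,v_{\min}\}$ and $e_i=\bar v_i^2-(v_i^+)^2\ge0$. We have $\bar v_i\ge\sigma$ and $\sum_i e_i=s^2/4\le\beta^2\sigma^2/4$. Hence $v_i^+\ge\frac{\sqrt3}2\sigma$, and

$$\sum_i(\bar v_i-v_i^+)\le\frac{s^2}{(4+2\sqrt3)\sigma}\le\frac{\beta s}7.$$

The second bound in (3.3) follows by applying $-\frac12\log(1-x)\le\frac23x$, valid on $[0,\frac14]$, to $x=e_i/\bar v_i^2$. □

**Theorem 3.2.** *Let $\psi$ be admissible, with $\psi'^2/\psi''$ unbounded on $(0,1]$. Under (3.2), the algorithm terminates on every problem.*

*Proof.* By Lemma 3.1, an inner iteration decreases $\sum_i|v_i-1|$ by at least $\frac s2\sum_iz_i-\frac s7\ge\frac s3$. So the lengths within one outer iteration have a finite sum.

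Suppose that some outer iteration never ends, and carry the indexing of Lemma 2.1 from step to step. Each $v_i$ moves by at most $s$ per step, so it converges. Since $s\to0$, Lemma 3.1(b) shows that the set $Z=\{i:v_i\to0\}$ is nonempty.

Now $\nu\to\infty$, while $g(v_i)$ stays bounded for $i\notin Z$. Thus eventually $\sum_{i\in Z}z_i\ge\sum_{i\in Z}z_i^2\ge\frac12$. From then on, each step increases $\sum_{i\in Z}v_i$ by at least $\frac s4-\frac s7>0$. This contradicts the definition of $Z$. □

### 3.2 Total length of the steps

We first consider the eigenvalues above $1$. Put $x_i=[v_i-1]_+$ and $d_i=\frac\alpha2[g(v_i)]_+$. Lemmas 2.1 and 3.1(a) give

$$0\le x_i^+\le x_i-d_i. \tag{3.4}$$

**Lemma 3.3.** *If $\psi$ is regular, the sum of $\|d\|$ over one outer iteration is $O(\sqrt n)$.*

*Proof.* Suppose $\psi$ has quadratic growth. Then $g(t)\asymp t-1$ for $t\ge1$, so $x^Td\ge c\|x\|\|d\|$. By (3.4), $\|x\|^2-\|x^+\|^2\ge x^Td$, and hence $\|x\|-\|x^+\|\ge\frac c2\|d\|$. Since $t^2\le C(1+\psi(t))$, we have $\|x\|=O(\sqrt n)$ just after the update. This proves the claim.

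Now let $\psi=\psi_2$. Sort the eigenvalues in decreasing order and consider the Lorentz norm $L=\sum_ix_i/\sqrt i$. For $1\le t\le v_{\max}$ we have $g(t)\le\nu$. By Lemma 2.3(d) and (3.1), $t-\frac\alpha2g(t)$ is nondecreasing on that interval. So $x-d$ is also sorted, and (3.4) remains true after sorting $x^+$. Therefore

$$L-L^+\ge\sum_i\frac{d_i}{\sqrt i}\ge\|d\|.$$

The last inequality holds for the vectors $(1,\dots,1,0,\dots,0)$. It extends to $d$, which is a nonnegative combination of them, by the triangle inequality.

Before the update, $\sum_ie^{v_i}\le\tau+2en\le Cn$, so $v_i\le\log(Cn/i)$. After it, $L\le\gamma\sum_ii^{-1/2}\log(Cn/i)=O(\sqrt n)$. □

**Lemma 3.4.** *If $\psi$ is regular and $\beta^2\le3\theta$, the sum of the lengths $s$ over one outer iteration is $O(\sqrt n)$.*

*Proof.* Since $\nu^2\asymp\Psi>\tau$, every inner iteration has $\nu\ge R:=c\sqrt\tau$. Define

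$$\phi(t)=\int_{\min\{t,1\}}^1\min\Big\{1,\frac{|g(\xi/\gamma)|}R\Big\}\,d\xi,\qquad\Phi=\sum_i\phi(v_i).$$

Self-concordance means that $\psi''^{-1/2}$ is Lipschitz, so $|g|\le C|\psi'|$ on $(0,1]$. Consequently $\phi(\gamma t)\le C\psi(t)/R$ for all $t>0$. Just after the update we thus have $\Phi\le C\tau/R=O(\sqrt n)$.

Let $v_i<1$. The interval $[v_i,\,v_i+\beta sz_i/6]$ lies in $[v_i,\bar v_i]$, and $\bar v_i\le1$. It also lies in $[v_i,\gamma v_i]$, because $\beta s/6\le\beta^2v_i/6\le\theta v_i/2$. On this interval the integrand is at least $\min\{1,|g(v_i)|/R\}\ge z_i$. Hence

$$\phi(v_i)-\phi(\bar v_i)\ge\frac{\beta s}6z_i^2.$$

For $v_i\ge1$ both values of $\phi$ vanish, and

$$\sum_{v_i\ge1}z_i^2\le\Big(\sum_{v_i\ge1}z_i^2\Big)^{1/2}=\frac{2\|d\|}s.$$

As $\phi$ is $1$-Lipschitz, (3.3) yields

$$\Phi-\Phi^+\ge\frac{\beta s}6\Big(1-\frac{2\|d\|}s\Big)-\frac{\beta s}7=\frac{\beta s}{42}-\frac\beta3\|d\|.$$

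Sum this inequality, and use $\Phi\ge0$ and Lemma 3.3. □

### 3.3 Complexity bounds

It remains to control the number of very short steps.

**Theorem 3.5.** *Assume (3.2) and $\beta^2\le3\theta$. Let $\psi$ be of exponential type, or of power type with $\beta$ sufficiently small in terms of $\psi,\theta,\kappa$. For large $n$, the number of iterations is*

$$O\Big(\frac{\sqrt n}{\varrho(n)}\log\frac n\epsilon\Big).$$

*Proof.* We show that each outer iteration contains $O(\sqrt n/\varrho(n))$ steps.

*Exponential type.* Quadratic growth gives $\psi(\gamma t)\le C(1+\psi(t))$, while $\psi_2(\gamma t)\le(\psi_2(t)+2e)^\gamma$. So $\Psi\le n^{C_1}$ just after the update, for some constant $C_1$. By (3.4), every eigenvalue $v_i\ge1$ satisfies $\psi(v_i)\le n^{C_1}$ throughout the outer iteration.

Put $r=2^{-k}\varrho(n)$, where $k\ge2$ is a constant integer. Iterating the definition of exponential type gives $\psi(4r)\ge n^{(1+\delta)^{k-2}}$. Choose $k$ so that this exceeds $\tau$, $n^{C_1}$ and $n^{2/\delta}$. Then

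$$\psi(2t)\ge n^{C_1},\qquad\psi(t)\ge n^2\psi(2t)\qquad(0<t\le r). \tag{3.5}$$

Call a step *long* if $v_{\min}>r$, and *short* otherwise. A long step has $s\ge\beta r$, so by Lemma 3.4 there are $O(\sqrt n/r)$ of them.

To count the short steps, let $M=\sum_i[\log(3r/v_i)]_+$. Since $\psi(3r)>\tau$, we have $M=0$ just after the update. Passing from $v$ to $\bar v$ increases no term of $M$. By (3.3), passing from $\bar v$ to $v^+$ increases $M$ by at most $\beta^2/6$.

In a short step $s=\beta v_{\min}$. Let $I=\{i:v_i\le2v_{\min}\}$. By (3.5), $\psi(v_i)\le\psi(v_{\min})/n^2$ for $i\notin I$. Thus $\sum_{i\notin I}z_i^2=O(1/n)$, and $\sum_{i\in I}z_i\ge\frac9{10}$ for large $n$. For $i\in I$ we have $\bar v_i\le3r$ and

$$\log\frac{\bar v_i}{v_i}\ge\log\Big(1+\frac{\beta z_i}4\Big)\ge\frac{\beta z_i}5.$$

So a short step decreases $M$ by at least $\frac{9\beta}{50}-\frac{\beta^2}6\ge\frac\beta{75}$. Since $M\ge0$, there are at most $13$ times as many short steps as long ones.

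*Power type.* We claim that $\nu\le\bar\nu:=C_2\sqrt n$ throughout, for a large constant $C_2$. This implies $s\ge c\varrho(n)$ for all steps, and Lemma 3.4 then finishes the proof. The constants $C$ below depend on neither $\beta$ nor $C_2$.

The claim holds just after the update, by quadratic growth. Suppose it holds at all iterates of this outer iteration before the current one. For $h\in\{\frac12,\frac14,\dots\}$, put $M_h=\sum_i[1-v_i/h]_+$. Let $k_h^0$ be the number of eigenvalues below $h$ just after the update.

Consider one of the steps already taken, and let $J=\{i:\bar v_i<h\}$. Passing from $v$ to $\bar v$ decreases $M_h$ by at least $|J|s|g(h)|/(2\bar\nu h)$, and leaves $M_h\le|J|$. Passing to $v^+$ increases $M_h$ by at most $\beta s/(7h)$. This increase is also below $\frac14$: it is zero unless some $v_i^+<h$, and then $s<2h/\sqrt3$ by Lemma 3.1.

Thus $M_h$ does not increase if $|J|\ge\beta\bar\nu/|g(h)|$. Otherwise its new value is at most $\beta\bar\nu/|g(h)|+\frac14$. At the current iterate, therefore,

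$$M_h\le k_h^0+\frac{\beta\bar\nu}{|g(h)|}+\frac14.$$

Let $k_h$ count the current eigenvalues in $(0,h/2]$. If $k_h\ge1$, then $k_h\le2k_h-1\le4M_h-1$. As $k_h$ is an integer,

$$k_h\le4k_h^0+\big\lfloor4\beta\bar\nu/|g(h)|\big\rfloor.$$

Since $g(h)^2\asymp h^{-q}$, summing geometric series gives $\sum_hk_h^0g(h)^2\le C\tau$. The eigenvalues above $\frac14$ contribute at most $Cn$ to $\nu^2$, because $\|x\|=O(\sqrt n)$. Hence

$$\nu^2\le Cn+C\sum_hk_hg(h)^2\le Cn+C\beta\bar\nu\sum_{|g(h)|\le4\beta\bar\nu}|g(h)|\le Cn+C\beta^2\bar\nu^2.$$

For small $\beta$ and large $C_2$ this is at most $\bar\nu^2$, which completes the induction. □

The condition $\beta^2\le3\theta$ holds for every $\beta\in(0,1)$ when $\theta\ge\frac13$. This includes the values $\theta=0.5$ and $\theta=0.9$ used in [12].

## 4 Worst-Case Examples

One problem with two constraints gives all our lower bounds. Let $n\ge4$, $N=n-2$ and $\lambda=\sqrt{N/2}$. Consider

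$$\min\Big\{X_{n-1,n-1}:\ X_{nn}=1,\ \ \sum_{i\le N}X_{ii}+2\lambda X_{n-1,n}=0,\ \ X\succeq0\Big\}. \tag{4.1}$$

The block-diagonal matrices

$$X=tE_N\oplus\begin{pmatrix}a&-\lambda t\\-\lambda t&1\end{pmatrix},\qquad S=tE_N\oplus\begin{pmatrix}1&\lambda t\\\lambda t&a\end{pmatrix} \tag{4.2}$$

are strictly primal and dual feasible exactly when $t>0$ and $\zeta:=a-\lambda^2t^2>0$. They satisfy $XS=t^2E_N\oplus\zeta E_2$. Thus $V=uE_N\oplus wE_2$, where $u=t/\sqrt\mu$ and $w=\sqrt{\zeta/\mu}$. We start on the central path, at $t=\zeta=\mu=1$.

**Lemma 4.1.** *For every kernel, a strictly feasible step along (2.1) preserves the form (4.2), and*

$$u_+=u-\frac\alpha2g(u),\qquad w_+^2=w^2-\alpha wg(w)-\frac{\alpha^2N}8g(u)^2=\Big(w-\frac\alpha2g(w)\Big)^2-\frac{s^2}8. \tag{4.3}$$

*Proof.* Let $Y$ be the $2\times2$ block of $X$. The corresponding block of $S$ is its adjugate $\operatorname{adj}Y$, and $P=E_N\oplus Y/\sqrt\zeta$.

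A variation $(\Delta t,\Delta a)$ in (4.2) satisfies the first two equations of (2.1). Let $H$ be the resulting variation of $Y$, and put $\dot\zeta=\Delta a-2\lambda^2t\Delta t$. Differentiate $Y\operatorname{adj}Y=\zeta E_2$ and multiply on the right by $Y/\zeta$. This gives

$$H+Y(\operatorname{adj}H)Y/\zeta=\dot\zeta\,Y/\zeta.$$

So the third equation of (2.1) holds if $2\Delta t=-\sqrt\mu\,g(u)$ and $\dot\zeta=-\mu wg(w)$. By uniqueness, this variation is the search direction. Now use $\zeta_+=\zeta+\alpha\dot\zeta-\alpha^2\lambda^2\Delta t^2$ and $\nu^2=Ng(u)^2+2g(w)^2$. □

Thus the whole loss $s^2/4$ in (2.2) falls on the same two eigenvalues at every step.

### 4.1 The default step size

**Theorem 4.2.** *Let $\psi$ be admissible and assume (3.2). There are constants $c_0,c>0$ with the following property for large $n$. Put*

$$r_n=\inf\{t\in(0,1]:g(t)^2\le c_0n\}.$$

*If the algorithm terminates on (4.1) after $T$ iterations, then $r_nT\ge c\sqrt n\log\frac n\epsilon$.*

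*Proof.* We first show that $w\le u$ and $1\le u\le\bar u$ throughout. Before an update $N\psi(u)\le\kappa n$, so $u\le\bar u/\gamma$. Hence updates preserve these inequalities. In an inner iteration, Lemma 3.1(a) and (4.3) give $1\le u_+\le u$ and $w_+\le w-\frac\alpha2g(w)\le u_+$.

Call a step *active* if $u>\sqrt\gamma$. Within each outer iteration the active steps come first. Let $\Sigma$ be their total length over the whole run.

The quantity $\log\max\{u,\sqrt\gamma\}$ stays in $[0,\log\bar u]$ and rises by at least $\frac12\log\gamma$ at each update. It falls only in active steps, and then by at most $u-u_+\le s/(2\sqrt N)$. Therefore, for large $n$,

$$\Sigma\ge\sqrt N\,(K\log\gamma-2\log\bar u)\ge c\sqrt n\,K. \tag{4.4}$$

Put $\eta=\beta/(64\bar u)$ and $c_0=\frac12\eta^2g(\sqrt\gamma)^2$. In an active step $c_0n\le\eta^2\nu^2$, and $s\ge32\eta w$ by Lemma 3.1(b). If $w\ge r_n$, then $-g(w)\le\eta\nu$, and (4.3) gives

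$$w_+^2\le w^2+\eta sw+\frac{\eta^2s^2}4-\frac{s^2}8\le w^2-\frac{s^2}{16}.$$

Hence $w_+\le w-s^2/(32w)\le w-\eta s$. If $w<r_n$, then $s\le r_n$ and $w_+\le w+s/2$. In both cases,

$$w_+\le w-\eta s+r_n.$$

Summing over the active steps of each outer iteration gives $\eta\Sigma\le K\bar u+r_nT$. Together with (4.4), this proves the theorem. □

**Corollary 4.3.** *Let $\psi$ be admissible, assume (3.2), and let $n$ be large. The algorithm terminates on every problem of order $n$, from every starting point allowed in Figure 1, if and only if there is no constant $\rho$ with $\psi'^2\le\rho\psi''$ on $(0,1]$.*

*Proof.* If there is no such constant, apply Theorem 3.2. If there is one, then $r_n=0$ for large $n$, and Theorem 4.2 excludes termination on (4.1). □

**Corollary 4.4.** *Under the hypotheses of Theorem 3.5, the worst-case number of iterations is*

$$\Theta\Big(\frac{\sqrt n}{\varrho(n)}\log\frac n\epsilon\Big).$$

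*The lower bound holds for all $\beta,\theta\in(0,1)$. No fixed admissible kernel achieves $O(\sqrt n\log\frac n\epsilon)$ with the default step.*

*Proof.* For a regular kernel, $\psi(r_n)\asymp n$. For power type this gives $r_n\asymp\varrho(n)$. For exponential type it gives $\psi(r_n/2)\ge(cn)^{1+\delta}\ge n$, so $r_n\le2\varrho(n)$. Now combine Theorems 3.5 and 4.2. The last assertion holds because $r_n\to0$ for every admissible kernel. □

Table 1 collects the results. The earlier bounds are those listed in [12, Table 4]. Except for $\psi_2$, they refer to the usual direction $-\psi'(V)$.

*Table 1: Complexity bounds, with the factor $\log\frac n\epsilon$ omitted. The new upper bounds assume $\beta^2\le3\theta$.*

| Kernel | $\lim_{t\to0}\psi'^2/\psi''$ | Earlier bound | Hessian-scaled direction, default step |
|---|---|---|---|
| $\psi_1$ | $1$ | $O(n)$ | may not terminate |
| $\psi_2$ | $\infty$ | $O(n)$, as stated in [12] | $\Theta(\sqrt n\log n)$ |
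| $\psi_3,\psi_5$ | $\infty$ | $O(\sqrt n\log^2n)$ | $\Theta(\sqrt n\log n)$ |
| $\psi_4$ | $\infty$ | $O(n^{3/4})$ | $\Omega(n^{3/2})$, tight for small $\beta$ |
| $\chi_j$ | $\infty$ | not listed | $\Theta(\sqrt n\log^{(j)}n)$ |

### 4.2 Exact line search

We now let $\alpha$ minimize $\Psi$ over the strictly feasible step sizes $\alpha\ge0$.

**Theorem 4.5.** *Let $\psi=\psi_2$, $\tau=\kappa n$ and $0<\epsilon\le1$, and let $n$ be large. With exact line search, the algorithm takes $O(n^{2/3}\log^5n\log\frac n\epsilon)$ iterations on every problem, and $\Omega(n^{2/3}\log\frac n\epsilon)$ iterations on (4.1).*

*Proof. Upper bound.* We have $\Psi\le n^C$ after each update, and hence throughout. So $v_{\min}\ge c/\log n$. In an inner iteration, put

$$B=\max_i|g(v_i)|,\qquad A=\sum_i\psi'(v_i)g(v_i).$$

Since $\nu^2\asymp\Psi>\kappa n$, we have $B\ge c$ and $e^{v_i}+e^{1/v_i}\le CB^2$.

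Consider a trial step of length $s\le c/\log^2n$. By (2.2), $\bar v_i$ and $v_i^+$ lie within $s$ of $v_i$. On that range $|\psi'|\le CB^2\log^2n$ and $\psi''\le CB^2\log^4n$. Also $\sum_i(\bar v_i-v_i^+)\le Cs^2\log n$. Taylor's formula gives

$$\Psi-\Psi^+\ge\frac{sA}{2\nu}-Cs^2B^2\log^4n.$$

From $\psi''\ge\psi\ge cg^2$ we get $A\ge c\sum_i|g(v_i)|^3$. Thus $A\ge cB^3$ and $A\ge c\nu^3/\sqrt n$. Their geometric mean with weights $\frac13,\frac23$ gives $A\ge cB\nu^2n^{-1/3}$.

Choose $s=c\min\{1,A/(\nu B^2)\}/\log^4n$ with $c$ small. Then

$$\Psi-\Psi^+\ge\frac c{\log^4n}\min\Big\{\frac A\nu,\frac{A^2}{\nu^2B^2}\Big\}\ge\frac{c\,\Psi}{n^{2/3}\log^4n}.$$

Exact line search does at least as well. So each outer iteration has $O(n^{2/3}\log^5n)$ steps.

*Lower bound.* Define $r$ by $e^{1/r}=n^{2/3}$. We claim that on (4.1) the inequalities

$$r\le w\le u,\qquad1\le u\le\bar u \tag{4.5}$$

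hold throughout. Updates preserve them, as in Theorem 4.2.

Consider an inner iteration that starts from (4.5). Since $\psi(w)=O(n^{2/3})$ and $\Psi>\kappa n$, we have $u\ge u_0$ for a constant $u_0>1$. Put

$$\ell=\alpha\sqrt N\,g(u),\qquad p=-\frac{wg(w)}{\sqrt N\,g(u)}=O(n^{-1/6}).$$

Then (4.3) becomes

$$u_+=u-\frac\ell{2\sqrt N},\qquad w_+^2=w^2+p\ell-\frac{\ell^2}8. \tag{4.6}$$

Feasibility forces $\ell=O(1)$. Hence $\alpha=O(n^{-1/2})$ and $u_+\ge(1+u_0)/2$. If $w\le1$, then $w_+^2\le1+2p^2$, so $w_+\le u_+$. If $w>1$, the same conclusion follows from (4.3), since $t-\frac\alpha2g(t)$ increases on $[1,\bar u]$.

It remains to show that $w_+\ge r$. At the minimizer, the derivative of $N\psi(u_+)+2\psi(w_+)$ with respect to $\ell$ vanishes:

$$\frac{\sqrt N}2\psi'(u_+)=\frac{\psi'(w_+)}{w_+}\Big(p-\frac\ell4\Big).$$

Squaring and using (4.6), we obtain

$$\Big(\frac{\psi'(w_+)}{w_+}\Big)^2\Big(p^2+\frac{w^2-w_+^2}2\Big)=O(n). \tag{4.7}$$

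Suppose $w_+<r$. The first factor is then at least $cr^{-6}n^{4/3}$. If $w\ge r+r^2$, the second factor is at least $r^3$. If $w<r+r^2$, then $1/w>1/r-1$, so $g(w)^2\ge cn^{2/3}$ and the second factor is at least $p^2\ge cr^2n^{-1/3}$. In either case the product is at least $cn/r^4$. As $r\to0$, this contradicts (4.7), and (4.5) follows.

Let $\Lambda$ be the sum of $\ell$ over all $T$ iterations. Each update raises $\log u$ by $\log\gamma$, and each step lowers it by at most $\ell/(2\sqrt N)$. As in (4.4), $\Lambda\ge c\sqrt n\,K$. Summing the second equation of (4.6) within each outer iteration gives

$$\sum\ell^2\le8K\bar u^2+Cn^{-1/6}\Lambda\le Cn^{-1/6}\Lambda.$$

By the Cauchy–Schwarz inequality, $T\ge\Lambda^2/\sum\ell^2\ge cn^{1/6}\Lambda\ge cn^{2/3}K$. □

## 5 Concluding Remarks

In the Hessian-scaled method, $\psi'^2/\psi''$ measures how strongly the direction lifts a small eigenvalue. If it is bounded near zero, the many other eigenvalues can dominate the direction and the iterates can stall. For kernels of exponential or power type, and the parameters of Theorem 3.5, the point at which it reaches order $n$ determines the iteration count.

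An analysis that uses only a guaranteed decrease of $\Psi$ per step also applies to exact line search. By Theorem 4.5, no such analysis can give the true bound for $\psi_2$ with the default step.

Our upper bounds do not cover $\beta^2>3\theta$, or kernels of power type with large $\beta$. Our lower bounds use a $2\times2$ semidefinite block, so they leave open whether the method is faster for LO.
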